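# Equilibria of a Linear Demand-Response Marketplace with Nearly Uniform Noise: A Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Narasimha, Lee, Kalathil and Shakkottai apply Markov potential game methods to a demand-response marketplace in which each stage is a Cournot game and the next state is determined by the total reduction plus noise. We study how far their existence and computation guarantees extend in this marketplace. We take a fixed number of identical agents, integer bids, a linear price and a linear state equation. We assume that the price is sufficiently sensitive to the state, and that the noise is wide and inverse-polynomially close to uniform. A single parameter $\omega$ then separates three regimes. If $\omega>1$, a deterministic stationary Nash equilibrium exists and is easy to find. If $\omega<1$, a mixed equilibrium can be approximated in polynomial time, but a deterministic one need not exist, and deciding whether it does is NP-complete. If $\omega=1$, that question remains NP-complete, and finding a stationary Nash or correlated equilibrium to inverse-polynomial accuracy is PPAD-complete. The lower bounds hold for two agents and any fixed rational discount factor. The hard instance is encoded in a tiny perturbation of the noise distribution.**

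## I. Introduction

Demand-response programs pay consumers to reduce their load when the grid is strained. Today's reductions affect tomorrow's grid, so the providers play a dynamic game. Narasimha, Lee, Kalathil and Shakkottai [1] model each period as a Cournot competition, with a state that evolves according to the total reduction and a common shock, such as the weather. They develop algorithms that find a deterministic Nash equilibrium (NE) of a strong Markov potential game (MPG). They apply these to the marketplace by treating it as a game with separable rewards and state-independent transitions (SER-SIT).

The transitions of the marketplace are state independent. Its rewards, however, contain the product of an agent's bid and a function of the state, so they are not separable. One might expect this to be harmless, since the agents are identical, every stage has an exact potential, and the state is a single number. In the regime that we study, a deterministic NE is indeed easy to compute when the noise is exactly uniform. We show that this can fail for noise that is almost indistinguishable from uniform.

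### Main Contributions

Fix the number $N\ge2$ of agents and the discount factor $\gamma$. Bids lie in $\{0,\dots,K\}$, the price falls by $\mu$ per unit of state, and the noise takes $\ell K$ values. The constants satisfy $\mu,\ell\ge20N$, and we set $\omega=\gamma\mu/\ell$. Suppose that $K$ is large and each noise probability is within a factor $1\pm K^{-c}$ of uniform, for any fixed integer $c\ge3$. Our results are as follows.

| | Deterministic stationary NE | Approximate stationary NE |
|---|---|---|
| $\omega<1$ | existence is NP-complete | polynomial time |
| $\omega=1$ | existence is NP-complete | PPAD-complete at accuracy $K^{-c-7}$ |
| $\omega>1$ | always exists | polynomial time (exactly) |

(i) We show that uniform noise reduces the marketplace to one static potential game per state. This yields the positive entries of the table (Theorem 1).

(ii) For $\omega\le1$, we show that a small perturbation of the noise can make the marketplace simulate a network of threshold gates (Proposition 1).

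(iii) For every $\omega\le1$, we deduce that deterministic equilibria can fail to exist and that their existence is NP-complete (Theorem 2). The marketplace therefore need not be an MPG.

(iv) For $\omega=1$, we show that allowing randomization or correlation leaves a PPAD-complete problem (Theorem 3).

## II. Related Work

Linear Cournot competition is a basic example of a potential game [2], and Todd [3] gives an efficient algorithm for the static game with integer quantities. SER-SIT games have myopic equilibria, obtained from one static game [4], [5]. Small examples in [6], [7] show that stage potentials need not give an MPG.

Approximating a stationary NE of a discounted stochastic game is in PPAD [8]. It is PPAD-hard for two-player turn-based games [9], [10], [11]. Farina, Kontogiannis, Panageas and Pollatos [12] prove hardness with a single controller, even for coarse correlated equilibria. These are the closest lower bounds to ours, and they hold at constant accuracy, which ours do not. Their reductions give the players different roles and wire a circuit by choosing each state's transitions separately. Neither is possible in the marketplace, where the agents are identical and all transition distributions are translates of one nearly uniform law.

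Hardness is also known for static Cournot competition on a network of markets with nonlinear demand [13], and for the existence of pure equilibria in general Markov games [14]. Our marketplace has one market and linear demand.

We reduce from Pure-Circuit [15] and from a form of the digraph kernel problem [16]. From [9], [10] we take the idea that one player's action at one state sets another player's incentive at a second state. Our technical contribution is to build the wires and thresholds from the noise alone.

## III. Preliminaries

Consider a finite Markov game with rewards $r_i$ and discount factor $\gamma$. A stationary policy $\sigma$ assigns a distribution $\sigma(s)$ over joint actions to each state. Its value for agent $i$ is $V_i(s)=\mathbb E^\sigma_s\sum_{t\ge0}\gamma^tr_i(s_t,a_t)$.

**Definition 1.** *A stationary product policy is an $\epsilon$-NE if no agent gains more than $\epsilon$, from any initial state, by switching to another stationary policy. A stationary policy is an $\epsilon$-correlated equilibrium ($\epsilon$-CE) if no agent gains more than $\epsilon$, from any initial state, by replacing its recommended action with a function of that action and the current state.*

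The first notion is the one used in [1], and every $\epsilon$-NE is an $\epsilon$-CE. The *auxiliary game* of $\sigma$ at $s$ has payoffs $Q_i(s,a)=r_i(s,a)+\gamma\mathbb E[V_i(s')\mid s,a]$. We use two standard facts.

- If $\sigma$ is an $\epsilon$-CE, then each $\sigma(s)$ is an $\epsilon$-CE of its auxiliary game. Indeed, a deviation made only at $s$ earns its one-stage gain at every visit to $s$.
- If each $\sigma(s)$ is an $\epsilon$-NE of its auxiliary game, then $\sigma$ is an $\epsilon/(1-\gamma)$-NE.

We write $\|\cdot\|$ for the maximum norm.

## IV. The Demand-Response Marketplace

### A. Model

Fix an integer $N\ge2$ and rationals $\gamma\in(0,1)$ and $\mu,\ell\ge20N$. Let $\omega=\gamma\mu/\ell$. Constants in asymptotic notation depend only on these numbers and on the exponent $c$.

An instance consists of a capacity $K$ for which $L=\ell K$ is an integer, a rational $m$ with $|m-L/2|\le K$, and an explicitly listed rational distribution $p$ on $\{0,\dots,L-1\}$. The states are $0,\dots,L+NK-1$, and low states represent a strained grid. Agent $i$ bids a reduction $a_i\in\{0,\dots,K\}$. With $X=\sum_ia_i$, the rewards and transitions are

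$$r_i(s,a)=a_i(\theta_s-X),\qquad \theta_s=\mu(m-s),\qquad s'=X+w,\quad w\sim p. \tag{1}$$

This is the marketplace of [1, Secs. IV-B and VII] with a linear price and a linear state equation, except that the state term there is exponential. Corollary 1 transfers our lower bounds to that form. The small instance simulated in [1] lies outside our parameter range.

We measure the distance of the noise from uniform by $\eta=\max_w|Lp(w)-1|$, and assume throughout that $\eta\le1/L$.

### B. Continuation Values

For a stationary policy, define

$$W_i(X)=\gamma\sum_wp(w)V_i(X+w),\qquad G_i(X)=W_i(X+1)-W_i(X),\qquad v_i=V_i-W_i(0).$$

Then $Q_i(s,a)=r_i(s,a)+W_i(X)$, and

$$v_i(s)=\mathbb E_{a\sim\sigma(s)}\Big[r_i(s,a)+\sum_{X'<X}G_i(X')\Big]. \tag{2}$$

When $a_i<K$, the *marginal gain* in $Q_i$ from bidding one more unit is

$$M_i(s,a)=\theta_s-X-a_i-1+G_i(X). \tag{3}$$

Call a policy *$\epsilon$-saturated* if each agent, with probability at least $1-\epsilon$, bids $K$ at each state $s\le L/4$ and bids $0$ at each state $s\ge3L/4$.

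**Lemma 1.** *Every stationary policy has $\|G_i\|\le4\mu K$ and $\|v_i\|=O(K^2)$. Whenever $\|G_i\|\le4\mu K$, expression (3) is at least $1$ for $s\le L/4$ and at most $-1$ for $s\ge3L/4$. Hence every $\epsilon$-CE is $\epsilon$-saturated.*

Saturation almost determines the continuation values. Define

$$b=\frac{\gamma\,[\mu m-NK+\omega N(NK-1)/2]}{\ell+\gamma N},\qquad g_i(X)=G_i(X)-(\omega X-b), \tag{4}$$

and let $P_i(X)=\gamma\sum_w(p(w)-1/L)\,v_i(X+w)$.

**Lemma 2.** *We have $\omega NK\le b\le\mu K$. Every $\epsilon$-saturated policy satisfies*

$$g_i(X)=P_i(X+1)-P_i(X)-\frac{\gamma\,(P_i(NK)-P_i(0))}{L+\gamma NK}+O(K\epsilon). \tag{5}$$

*In particular, $\|g_i\|=O(\eta K^2+K\epsilon)$.*

The marginal gain is therefore

$$M_i(s,a)=\theta_s-b-1-a_i-(1-\omega)X+g_i(X), \tag{6}$$

with $g_i$ small. In words, once the future is taken into account, bids are strategic substitutes for $\omega<1$ and complements for $\omega>1$. At $\omega=1$, other agents affect one's incentives only through $g_i$.

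Setting $g_i=0$ gives the *reference game* at $s$, with payoffs

$$\bar Q_i(s,a)=a_i(\theta_s-X)+\omega X(X-1)/2-bX.$$

## V. Computation of NE

**Theorem 1.** *There is a constant $\eta_0>0$ for which the following hold.*

*(a) For every $\omega$, a deterministic $O(\eta K^3)$-NE can be computed in polynomial time. It is an exact NE if the noise is uniform.*

*(b) If $\omega>1$ and $\eta\le\eta_0K^{-2}$, a symmetric deterministic exact NE can be computed in polynomial time.*

*(c) If $\omega<1$ and $\eta\le\eta_0K^{-2}$, a symmetric $\epsilon$-NE can be computed in time polynomial in the input size and $\log(1/\epsilon)$.*

Parts (a) and (b) maximize the potential of each reference game. Part (c) iterates a contraction on the error term $g_i$. All proofs appear in the supplementary material below.

## VI. Lower Bounds

Throughout this section, fix an integer $c\ge3$ and let $\epsilon=K^{-c-7}$ and $\delta=1/(16N)$.

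### A. Encoding a Network in the Noise

A *network* has nodes $u\in\{1,\dots,n\}$, each carrying an affine form

$$F_u(y)=\tau_u+\sum_{u'}A_{uu'}\,y(u').$$

Here $\tau_u\in[-1,1]$ is rational, $A_{uu'}\in\{-1,0,1\}$, and each form has at most four nonzero coefficients.

Each node $u$ will be assigned a state $s_u$ and a bid $t_u$. Let $x_i(u)$ be the probability that agent $i$ bids $t_u+1$ at $s_u$. Agent $i$ is affected by the average choice of the others,

$$y_i(u)=\frac1{N-1}\sum_{k\ne i}x_k(u).$$

**Proposition 1.** *Let $\omega\le1$. From a network one can construct, in polynomial time, a marketplace with $\eta\le K^{-c}$ and pairs $(s_u,t_u)$ with the following properties.*

*(a) Consider any $\epsilon$-CE, assumed deterministic if $\omega<1$.*

- *If $F_u(y_i)\le-\delta$, then $x_i(u)\le\delta$.*
- *If $F_u(y_i)\ge\delta$ and $\omega=1$, then $x_i(u)\ge1-\delta$.*
- *If $F_u(y_i)\ge\delta$ and $\omega<1$, then $x_k(u)=1$ for some $k$.*

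*(b) Conversely, let bits $x_i(u)$ satisfy $F_u(y_i)\ge\delta$ whenever $x_i(u)=1$, together with the following condition.*

- *If $\omega=1$, then $F_u(y_i)\le-\delta$ whenever $x_i(u)=0$.*
- *If $\omega<1$, then at each node either exactly one bit is $1$, or $F_u(y_i)\le-\delta$ for all $i$.*

*Then these bits are realized by a deterministic NE in which every deviation in an auxiliary game loses at least $\epsilon$.*

### B. Deterministic Equilibria

**Theorem 2.** *Let $\omega\le1$. Among marketplaces with $\eta\le K^{-c}$, deciding whether a deterministic stationary NE exists is NP-complete. It is NP-hard even to distinguish marketplaces with an exact deterministic NE from those with no deterministic $\epsilon$-NE, and both kinds occur.*

Every MPG has a deterministic NE [1, Theorem 1]. Marketplaces of the second kind are therefore not MPGs under any choice of potential. No method that returns a deterministic policy can find an $\epsilon$-NE in them.

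### C. Mixed and Correlated Equilibria

**Theorem 3.** *Let $\omega=1$. Among marketplaces with $\eta\le K^{-c}$, computing a stationary $\epsilon$-NE is PPAD-complete, and so is computing a stationary $\epsilon$-CE.*

For example, the theorem applies to $N=2$, $\gamma=1/2$, $\mu=80$, $\ell=40$. The condition $\omega=1$ can be met by choosing the width of the noise. Thus any fixed $N,\gamma,\mu$ with $\gamma\mu\ge20N$ is hard for a suitable family of noise laws.

By Theorem 1(a), a sufficiently large constant times $K^{3-c}$ is an easy accuracy. The accuracy in Theorems 2 and 3 must therefore shrink with $c$ as it does, up to a fixed power of $K$.

**Corollary 1.** *The hardness statements of Theorems 2 and 3 also hold, at inverse-polynomial accuracy, for the reward form $a_i(\alpha_0-\alpha_1X-\alpha_2^{\,s})$ of [1], where $\alpha_0,\alpha_1,\alpha_2$ are part of the input.*

## VII. Conclusion

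We classified equilibrium computation in a linear demand-response marketplace with a state-sensitive price and wide, nearly uniform noise. Symmetry, stage potentials and state-independent transitions do not compensate for the loss of separable rewards. Deterministic equilibria survive all sufficiently small inverse-polynomial perturbations of the noise exactly when $\omega>1$. Our lower bounds use integer bids and inverse-polynomial accuracy. Continuous bids and constant accuracy remain open.

## Supplementary Material

We repeatedly use the following *dominance bound*. In an $\epsilon$-CE, if $M_i(s,a)\ge D>0$ whenever $a_i<k$, then $\Pr(a_i<k)\le\epsilon/D$ at $s$. To see this, raise each such recommendation by one. Similarly, if $M_i(s,a)\le-D$ whenever $k\le a_i<K$, then $\Pr(a_i>k)\le\epsilon/D$.

The marginal gain of an agent's *last unit* means $M_i$ at the profile where its bid is one lower.

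### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $\operatorname{sp}$ for maximum minus minimum. We have

$$\operatorname{sp}r_i\le K\big(\mu(L+NK)+NK\big)\le1.1\mu KL.$$

Any two transition distributions are within total variation distance $NK/L+\eta\le0.1$. Hence $\operatorname{sp}V_i\le\operatorname{sp}r_i+0.1\operatorname{sp}V_i$, which gives $\operatorname{sp}V_i\le2\mu KL$.

Splitting $p$ into its uniform part and the remainder gives

$$G_i(X)=\frac\gamma L\big(v_i(X+L)-v_i(X)\big)+P_i(X+1)-P_i(X). \tag{7}$$

Thus $\|G_i\|\le(1/L+\eta)\operatorname{sp}V_i\le4\mu K$, and (2) gives $\|v_i\|=O(K^2)$.

For $s\le L/4$ we have $\theta_s\ge\mu(L/4-K)\ge9\mu K$. For $s\ge3L/4$ we have $\theta_s\le-9\mu K$. Since $0<X+a_i+1\le\mu K$, the bounds on (3) follow. The dominance bound gives saturation. ∎

*Proof of Lemma 2.* Since $\mu,\ell\ge20N$, the bracket in (4) lies between $0.47\mu L$ and $0.53\mu L$. The denominator lies between $\ell$ and $1.05\ell$. So $b\ge0.4\,\omega L\ge\omega NK$ and $b\le\mu K$.

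For $0\le X<NK$, saturation and (2) give

$$v_i(X)=K(\theta_X-NK)+\sum_{X'<NK}G_i(X')+O(K^2\epsilon),\qquad v_i(X+L)=O(K^2\epsilon).$$

Substitute these into (7). By the choice of $b$, the function $\omega X-b$ solves the resulting equations when $P_i=0$ and $\epsilon=0$. Subtracting that solution leaves

$$g_i(X)=-\frac\gamma L\sum_{X'<NK}g_i(X')+P_i(X+1)-P_i(X)+O(K\epsilon).$$

Summing over $X$ determines $\sum g_i$, and substituting back gives (5). Finally, $\|P_i\|\le\eta\|v_i\|$. ∎

### B. Proof of Theorem 1

*(a)* By (6), the reference game at $s$ has an exact potential of the form

$$\sum_i\psi_s(a_i)+\frac{1-\omega}2\sum_{i<k}(a_i-a_k)^2,$$

where $\psi_s$ is quadratic. Choose a maximizer at every state by enumeration. Since $|\omega X-b|\le\mu K$, Lemma 1 shows that this policy is $0$-saturated. By Lemma 2, its auxiliary payoffs differ from the reference payoffs by the constant $W_i(0)$ plus $O(\eta K^3)$. This proves (a).

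*(b)* If $\omega>1$, a maximizer has the form $(k,\dots,k)$ with $k$ maximizing $\psi_s$. A unilateral change of $D\ge1$ units loses at least $(\omega-1)(N-1)D^2/2$ in the reference game. The term $g_i$ changes this loss by at most $D\|g_i\|=O(D\eta_0)$. For small $\eta_0$ the policy is therefore an NE.

*(c)* Let $\kappa=1-\omega$ and $\mathcal B=\{g\in\mathbb R^{NK}:\|g\|\le\kappa/4\}$. For $g\in\mathcal B$, consider the symmetric game at $s$ whose marginal gains are (6) with every $g_i=g$. The function $-\kappa X+g(X)$ decreases by at least $\kappa/2$ per unit. In particular, payoffs are concave in one's own bid.

For $z\in[0,K]$, let $[z]$ be the distribution on $\{\lfloor z\rfloor,\lceil z\rceil\}$ with mean $z$. For $z<K$, let $U(z)$ be the expected marginal gain of an agent bidding $\lfloor z\rfloor$ when the others independently play $[z]$. Between integers, $U$ has derivative at most $-\kappa/2$. At integers it is right-continuous and jumps downward. Put

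$$z_s(g)=\sup\big(\{0\}\cup\{z:U(z)>0\}\big).$$

If $z_s$ is not an integer, the two bids in its support are tied. If it is an integer, neither a one-unit increase nor a one-unit decrease is profitable. By concavity, $[z_s]$ is a symmetric equilibrium. The slope bound also gives

$$|z_s(g)-z_s(g')|\le(2/\kappa)\|g-g'\|.$$

The policy $([z_s(g)])_s$ is $0$-saturated by Lemma 1. Let $T(g)$ be its actual error term (4). Lemma 2 gives $T(g)\in\mathcal B$ for small $\eta_0$.

Now take two $0$-saturated symmetric policies of this form, with means $z,z'$, error terms $\hat g,\hat g'$ and normalized values $v,v'$. Equation (5) is exact and linear for them. Together with (2), it gives

$$\|\hat g-\hat g'\|=O(\eta)\|v-v'\|,\qquad \|v-v'\|\le O(K^2)\|z-z'\|+NK\|\hat g-\hat g'\|.$$

Hence $\|\hat g-\hat g'\|=O(\eta_0)\|z-z'\|$. For small $\eta_0$, the map $T$ is a contraction with factor $1/2$.

Iterate $T$ from $0$. In each round, compute every $z_s$ by bisection to precision $\epsilon'$, keeping the endpoints $0$ and $K$ exact, and evaluate the resulting policy by linear algebra. After $O(\log(1/\epsilon'))$ rounds, successive error terms differ by $O(\epsilon')$. The policy is then an $O(K^2\epsilon')$-NE of each of its auxiliary games. Take $\epsilon'$ to be a small multiple of $\epsilon/K^2$. ∎

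### C. Proof of Proposition 1

Pad the network with isolated nodes having $F_u=-1$, so that $n$ exceeds any required constant. All $o(1)$ terms are as $n\to\infty$.

**Step 1: Parameters.** Let

$$\nu=1+N(1-\omega),\qquad \rho=\mu/\nu\ge10,\qquad \lambda=N\rho,$$

and let $h$ be the denominator of $\rho$. Put $d=N$ if $\omega=1$, and $d=1$ if $\omega<1$. Let $K$ be the least integer that is at least $n^{16}$ and makes $L$ an integer. Set

$$H=h^2n^2,\qquad \xi=n^{-6},\qquad \zeta=K^{-c-4},$$

so that $\epsilon=\zeta K^{-3}$.

By (4), $\mu m-b-1$ is affine in $m$ with slope at least $\mu/2$. We can therefore choose a rational $m\in[L/2,L/2+2]$ and an integer $s_0$ with

$$\mu m-b-1=\mu s_0-\zeta.$$

Lemma 2 gives $|s_0-L/2|\le2K$. Call $j=s_0-s$ the *level* of state $s$. Write $t=\rho j$ and $f_i(j)=v_i(s_0-j)$. Equation (6) becomes

$$M_i=\bar M_i+\beta_i(X),\qquad \bar M_i=(t-a_i)+(1-\omega)(Nt-X),\qquad \beta_i=g_i-\zeta. \tag{8}$$

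The quantity $\bar M_i$ is an integer multiple of a fixed positive rational. The *tilt* $\beta_i$ will be $o(1)$, so it determines the sign of $M_i$ only when $\bar M_i=0$.

**Step 2: Placing the nodes.** Choose integers $q_1,\dots,q_n\in[0,4n^3]$ such that

$$q_{u_1}-q_{u_2}\ne\lambda(q_{u_3}-q_{u_4})\quad\text{whenever }u_3\ne u_4. \tag{9}$$

The usual greedy construction of Sidon sets works. A new index occurs in at most $4n^3$ quadruples, and each excludes at most one value because $\lambda>1$. Taking $u_1=u_2$ shows that the $q_u$ are distinct.

Let $j_*$ be a multiple of $H$ within $H$ of $K/(2\rho)$. Define

$$j_u=j_*+10hHq_u,\qquad s_u=s_0-j_u,\qquad t_u=\rho j_u,\qquad X_u=Nt_u.$$

The integers $j_u$ and $X_u$ are multiples of $h$, and $t_u=K/2+O(n^5)$. We call $j_u$ a *node level*. The totals $X_u,\dots,X_u+d-1$ are *pivotal* for $u$. Put

$$J_u=(N-1)(\omega Nt_u-t_u-b).$$

Since $b\ge\omega NK$, we have $|J_u|=\Theta(K)$.

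**Step 3: The noise.** For a function $f$ of the level, let $\Delta f(j)=f(j+H)-f(j)$, and define

$$Bf(j)=-\frac{\Delta f(j+d-1)-\Delta f(j-H)}{(N-1)b\rho H},$$

$$Rf(j)=-\frac12\sum_{k=0}^{d-1}\big[\Delta f(j+k)-\Delta f(j+k-H)\big].$$

The operator $B$ will detect the kink in the value function at level $0$, where agents start to bid. The operator $R$ will detect the choice made at a node level.

We choose $p$ so that, for every policy,

$$P_i(X+1)-P_i(X)=\zeta\sum_u(1+\xi\tau_u)\,Bf_i(X_u-X)+\zeta\xi\sum_{u,u'}\frac{A_{uu'}}{J_{u'}}\,Rf_i(j_{u'}+X_u-X). \tag{10}$$

The right side is a sum of $O(n)$ terms $C\,\Delta f_i(o-X)$, with integer offsets $0\le o\le NK-H$ and coefficients $C=O(\zeta/K)$. These terms come in pairs with opposite coefficients and offsets at most $2H$ apart.

Start from the uniform law. For each term, subtract $C/\gamma$ from $p(w)$ on the block $s_0-o-H\le w<s_0-o$. This block lies in $\{0,\dots,L-1\}$. It contributes $-C\sum_{k=1}^Hf_i(o-X+k)$ to $P_i(X)$, and the increment of that expression in $X$ is $C\,\Delta f_i(o-X)$. This proves (10).

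The coefficients sum to zero and $\eta=O(n\zeta)\le K^{-c}$. So $p$ is a probability distribution of the required kind, and the construction takes polynomial time.

For every $\epsilon$-saturated policy, Lemma 2 gives $\|g_i\|=O(1/K)$. Hence $\beta_i=o(1)$, and by (2),

$$f_i(j)=\mathbb E\,\bar Q_i(s_0-j,a)+O(1). \tag{11}$$

**Step 4: Default bids.** Write $\langle t\rangle=\min\{K,\max\{0,t\}\}$. Define the default profile at level $j$ by

$$a_i^0(j)=\Big\langle\Big\lceil\rho j-\frac{(1-\omega)(i-1)}\nu\Big\rceil\Big\rangle.$$

To interpret it, offer units to agents $1,\dots,N$ in round-robin order. Agent $i$'s $(k+1)$st unit has $\bar M_i=\nu(t-k)-(1-\omega)(i-1)$, and these numbers do not increase along the order. The profile $a^0$ supplies exactly the units for which this number is positive.

It follows that at $a^0$ every feasible additional unit has $\bar M_i\le0$, and every last unit has $\bar M_i>0$. If $t\in\{0,\dots,K\}$, then $a^0=(t,\dots,t)$.

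Let $\bar f_i(j)=\bar Q_i(s_0-j,a^0(j))$. We use two terms.

- A level is *settled* if $a^0(j)$ is played there with probability at least $1-K^{-2}$.
- A policy is *tame* if it is $\epsilon$-saturated and, at every level, all bids are within $2$ of $\langle t\rangle$ with probability at least $1-K^{-2}$.

By (11), a tame policy has $f_i(j)=\bar f_i(j)+O(1)$ at each settled level.

**Step 5: Computing the tilt.** We say that a term of (10) *reads* the levels at which it evaluates $f_i$.

**Lemma 3.** *For a tame policy and every agent $i$, the following hold.*

*(a) If $|X-X_u|\ge2H$ for all $u$, then $\beta_i(X)\le-\zeta/2$.*

*(b) Suppose that $|X-X_u|<2H$, that $X$ is not pivotal, and that the levels read by the $B$-terms at $X$ are settled. Then $\beta_i(X)\le-\Omega(\zeta/H)$.*

*(c) Suppose that $X$ is pivotal for $u$ and that all non-node levels read at $X$ are settled. Suppose also that at every node level $j_{u'}$, all bids lie in $\{t_{u'},t_{u'}+1\}$ with probability at least $1-K^{-2}$. Then $\beta_i(X)=\zeta\xi\,(F_u(y_i)+o(1))$.*

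*Proof.* At level $j$ we have $\theta_s=\nu t+b+1-\zeta$. Changing a bid by $O(1)$ changes $\bar Q_i$ by $O(K)$. So tameness and (11) give $f_i(j)=\varphi(\rho j)+O(K)$, where

$$\varphi(t)=-(N-1)b\langle t\rangle+\nu t\langle t\rangle+(\omega N^2/2-N)\langle t\rangle^2.$$

The function $\varphi$ is $O(K)$-Lipschitz. Hence $f_i$ varies by $O(KH)$ over any $O(H)$ consecutive levels. This has two consequences.

First, the $R$-terms of (10) total $O(\zeta\xi nH)=O(\zeta/n^3)$. Second, pairing the blocks in Step 3 gives $\|P_i\|=O(\zeta nH+\zeta\xi nH^2)=O(\zeta n^3)$. By (5),

$$\beta_i(X)=P_i(X+1)-P_i(X)-\zeta+o(\zeta\xi). \tag{12}$$

*(a)* The function $\varphi(t)+(N-1)b\max(t,0)$ is convex. Indeed, it is continuous, vanishes for $t\le0$, and equals $(1+\omega N(N-2)/2)\,t^2$ on $[0,K]$. Beyond $K$ it is affine with slope

$$(N-1)b+\nu K\ge\omega N(N-2)K+(N+1)K,$$

which exceeds its left derivative at $K$.

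Thus $f_i$ is the sum of $-(N-1)b\rho\max(j,0)$, a convex function, and an $O(K)$ error. Applying $B$ to the first part gives $0$ when $|j|\ge2H$. Applying it to the convex part gives a nonpositive number, and applying it to the error gives $O(1/H)$. The $B$-terms therefore total at most $O(\zeta n/H)=O(\zeta/n)$. Now (12) proves (a).

*(b)* The $B$-terms read levels of magnitude $O(n^5)$. At such levels,

$$\bar f_i(j)=-bY_i(j)+O(n^{10}),\qquad Y_i(j)=\sum_{k\ne i}a_k^0(j).$$

In this range $Y_i$ is integer-valued, zero for $j\le0$, and strictly increasing for $j\ge0$. Since $\rho H$ is an integer, $\Delta Y_i(j)=(N-1)\rho H$ for $j\ge0$.

Let $\chi=\Delta Y_i/((N-1)\rho H)$. Then $\chi(j)=0$ for $j\le-H$, and $\chi(j)=1$ for $j\ge0$. In between, $\chi$ lies in $[\Omega(1/H),\,1-\Omega(1/H)]$. When the levels read are settled,

$$Bf_i(j)=\chi(j+d-1)-\chi(j-H)+O(n^8/K).$$

The main term equals $1$ for $-d<j\le0$. It is at most $1-\Omega(1/H)$ for all other $j$, and it vanishes for $|j|\ge2H$.

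Only one $X_u$ lies within $2H$ of $X$. The errors from all $B$-terms total $O(\zeta n^9/K)=o(\zeta\xi)$. Since $\xi$ and $n^{-3}$ are both $o(1/H)$, equation (12) proves (b).

*(c)* By the preceding calculation, the $B$-terms total $\zeta(1+\xi\tau_u)+o(\zeta\xi)$.

The $R$-terms read levels within $O(n^5)$ of $j_*$. Along a progression of step $H$ in this range, $a^0$ and $\theta_s$ are affine in $j$ with bounded slopes. So $\bar f_i$ is quadratic along it with bounded leading coefficient, and $R\bar f_i=O(H^2)$.

At a node level $j_{u'}$, consider bids in $\{t_{u'},t_{u'}+1\}$. Raising agent $i$'s own bid changes $\bar Q_i$ by $O(1)$. Raising another agent's bid changes it by

$$-a_i+\omega X-b=J_{u'}/(N-1)+O(1).$$

Therefore

$$f_i(j_{u'})-\bar f_i(j_{u'})=J_{u'}y_i(u')+O(1).$$

Consider the $R$-term indexed by $(u'',u')$. If $u''=u$, it reads exactly one node level, namely $j_{u'}$, and does so with coefficient $1$.

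If $u''\ne u$, then (9) shows that $j_{u'}+X_{u''}-X_u$ is at least $10H$ from every node level. This is because each such distance is $10hH$ times a nonzero multiple of $1/h$. So the term reads no node level.

The $R$-terms thus total $\zeta\xi\big(\sum_{u'}A_{uu'}y_i(u')+O(nH^2/K)\big)$. Equation (12) proves (c). ∎

**Step 6: Proof of Proposition 1(a).** Let $\sigma$ be an $\epsilon$-CE, deterministic if $\omega<1$. It is $\epsilon$-saturated by Lemma 1, so $\beta_i=o(1)$.

*The policy is tame.* If $\omega=1$, then $M_i=t-a_i+o(1)$, and the dominance bound applies.

Now let $\omega<1$. If $a_i\ge a_k+2$, then agent $k$'s next unit has marginal gain at least $\omega-o(1)$ above that of agent $i$'s last unit. One of the two agents could then profitably deviate, so bids differ by at most one. If some bid exceeded $\langle t\rangle+2$, all bids would exceed $t+1$, and that agent's last unit would have $\bar M_i\le-1$. If some bid were below $\langle t\rangle-2$, all bids would be below $t$, and that agent's next unit would have $\bar M_i\ge2$. Both are impossible.

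*Play at regular levels.* Call a level *regular* if $t\le K-1$ and either $\omega=1$ or $h$ divides $j$.

Suppose first that $t$ is not a nonnegative integer. Then a regular level is settled. For $\omega=1$ this follows from the dominance bound. For $\omega<1$ we have $t\le-1$, so every last unit has $\bar M_i\le-1$.

Suppose next that $t$ is a nonnegative integer. For $\omega=1$, the dominance bound puts all bids in $\{t,t+1\}$ with probability $1-O(\epsilon)$. For $\omega<1$, a total $X\ge Nt+2$ would give some last unit $\bar M_i\le-(1-\omega)$. Given $X\le Nt+1$, a bid below $t$ would have $\bar M_i\ge\omega$. So all agents bid $t$, except possibly one who bids $t+1$.

In both cases, an agent bidding $t+1$ has last-unit gain $\beta_i(X)$ for some $X\in[Nt,Nt+d-1]$, outside an event of probability $O(\epsilon)$. On that exceptional event, which arises only for $\omega=1$, the gain is still $o(1)$ in magnitude. The deviation from $t+1$ to $t$ therefore shows, for $0<D\le1$, that

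$$\beta_i\le-D\ \text{ on }[Nt,Nt+d-1]\quad\Longrightarrow\quad\Pr(a_i=t+1)=O(\epsilon/D). \tag{13}$$

Suppose instead that $\beta_i\ge D>\epsilon$ on this interval. For $\omega=1$, the opposite deviation gives $\Pr(a_i=t)=O(\epsilon/D)$. For $\omega<1$, it rules out the profile $(t,\dots,t)$.

*The required levels are settled.* Take a regular level at distance at least $H/2$ from every node level. If $t$ is a nonnegative integer, its interval in (13) is at distance at least $\lambda H/2-N\ge2H$ from every $X_u$. By Lemma 3(a) and (13), the level is settled. We have already seen that it is settled for all other values of $t$.

If $\omega=1$, this covers all levels of magnitude $O(n^5)$. Parts (a) and (b) of Lemma 3 then give $\beta_i\le-\Omega(\zeta/H)$ at every nonpivotal total. The interval in (13) for a non-node level contains no pivotal total. Since $\epsilon H/\zeta=o(K^{-2})$, every regular non-node level is settled.

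If $\omega<1$, then $d=1$ and every level read at $X_u$ is a multiple of $h$. By (9) and the form of $B$ and $R$, each such level is either a node level or at least $H$ from every node level. The latter levels are regular, and hence settled.

Lemma 3(c) now applies at every pivotal total. Apply (13) and its counterpart at level $j_u$ with $D=\zeta\xi\delta/2$. Since $\epsilon/D=o(1)$, part (a) of the proposition follows.

**Step 7: Proof of Proposition 1(b).** Let agent $i$ bid $t_u+x_i(u)$ at level $j_u$, with all bits zero at padding nodes, and play $a^0$ at all other levels. States $s\le L/4$ have $t\ge K+1$, and states $s\ge3L/4$ have $t<0$. So this policy is $0$-saturated and tame, and every non-node level is settled. All three parts of Lemma 3 apply.

By (8), an agent's marginal gain falls by $2-\omega+o(1)$ with each unit it adds. It therefore suffices to check one-unit deviations.

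At a non-node level the total is not pivotal, because $\rho\ge10$. An additional unit has $\bar M_i\le0$ and tilt at most $-\Omega(\zeta/H)$. A last unit has $\bar M_i$ bounded below by a positive constant.

At a node level, $\bar M_i=0$ occurs only for a move between $t_u$ and $t_u+1$ in which the lower total is pivotal. For $\omega<1$, this means that all other agents bid $t_u$. By Lemma 3(c) and the hypotheses on the bits, each such deviation loses $\Omega(\zeta\xi)$. By (8), every other one-unit deviation loses a positive constant.

All these losses exceed $\epsilon$, so the policy is an NE with the stated margin. ∎

### D. Proof of Theorem 2

A deterministic policy can be evaluated and checked in polynomial time, so the problem is in NP.

Consider systems of Boolean equations $z_u=\mathrm{NOR}(z_{u'}:u'\in I_u)$, with one equation per variable and $|I_u|\in\{1,2\}$. Their solvability is NP-hard (compare [16]). Indeed, given a NOR circuit, represent each input by a pair $z=\mathrm{NOR}(z')$, $z'=\mathrm{NOR}(z)$. Then add $z_*=\mathrm{NOR}(z_*,z_{\rm out})$, which is solvable exactly when $z_{\rm out}=1$.

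For each variable, create two nodes $u$ and $\hat u$ with

$$F_{\hat u}(y)=y(u)-\frac1{2N},\qquad F_u(y)=\frac1{2N}-\sum_{u'\in I_u}\big(y(u')+y(\hat u')\big).$$

Apply Proposition 1. Under a deterministic policy, each $y_i(u)$ is $0$ or at least $1/(N-1)$, so every form has magnitude at least $\delta$. Say that agent $i$ is *active* at $u$ if $x_i(u)=1$.

Given a deterministic $\epsilon$-NE, set $z_u=1$ exactly when some agent is active at $u$. If $z_u=0$, nobody is active at $\hat u$ either. If $z_u=1$, at least two distinct agents are active across $u$ and $\hat u$. To see this, suppose only agent $k$ is active at $u$. Proposition 1(a) then shows that someone is active at $\hat u$ and that $k$ is not.

Thus, for every agent, $y_i(u)+y_i(\hat u)$ is $0$ if $z_u=0$ and at least $1/(N-1)$ if $z_u=1$. So $F_u(y_i)$ is positive exactly when all inputs of $u$ are $0$. By Proposition 1(a), $z$ solves the system.

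Conversely, take a solution $z$. If $z_u=0$, make nobody active at $u$ or $\hat u$. If $z_u=1$ and $\omega=1$, make everybody active at both. If $z_u=1$ and $\omega<1$, make agent 1 active at $u$ and agent 2 active at $\hat u$. These bits satisfy Proposition 1(b), so an exact deterministic NE exists.

The unsolvable system $z=\mathrm{NOR}(z)$ yields an explicit marketplace with no deterministic $\epsilon$-NE. ∎

### E. Proof of Theorem 3

Computing an approximate stationary NE of an explicitly given finite discounted game is in PPAD [8, Theorem 1]. Every such equilibrium is also an approximate CE, so both problems are in PPAD.

For hardness we use Pure-Circuit, which is PPAD-complete [15, Theorem 2.1]. In that problem each node is the output of exactly one gate, and one must assign values in $\{0,1,\bot\}$ satisfying two kinds of gates.

- A NOR gate has two inputs. Its output must be $1$ if both inputs are $0$, and $0$ if either input is $1$.
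- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Give each node $u$ a copy $\hat u$ with $F_{\hat u}(y)=y(u)-1/2$. For a NOR gate with inputs $u',u''$ and output $u$, set

$$F_u(y)=1/2-y(\hat u')-y(\hat u'').$$

For a PURIFY gate with input $u$ and outputs $u_1,u_2$, set

$$F_{u_1}(y)=y(\hat u)-1/8,\qquad F_{u_2}(y)=y(\hat u)-7/8.$$

Apply Proposition 1 and take any $\epsilon$-CE. Let $\mathcal I=\{1\}$ if $N=2$, and let $\mathcal I$ contain all agents otherwise. Assign $u$ the bit $z$ if $|x_i(u)-z|\le\delta$ for all $i\in\mathcal I$. Assign $\bot$ if neither bit qualifies.

If $u$ is assigned the bit $z$, then $|y_i(\hat u)-z|\le\delta$ for all $i\in\mathcal I$. For $N\ge3$, this follows by applying Proposition 1(a) to every agent at $\hat u$. For $N=2$, apply it to agent 2, and use $y_2(u)=x_1(u)$ and $y_1(\hat u)=x_2(\hat u)$.

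Since $\delta\le1/32$, Proposition 1(a) now verifies every NOR gate, and every PURIFY gate whose input is a bit.

For a PURIFY gate with arbitrary input $u$, the numbers $y_i(\hat u)$ with $i\in\mathcal I$ differ by at most $1/2$. If all are at least $1/4$, then $u_1$ is assigned $1$. Otherwise all are below $3/4$, and $u_2$ is assigned $0$. The assignment therefore solves the instance. ∎

### F. Proof of Corollary 1

In a marketplace from Proposition 1, take

$$\alpha_1=\epsilon K^{-4},\qquad \alpha_2=1+\mu\alpha_1,\qquad \alpha_0=1+\mu\alpha_1m.$$

Since $s=O(K)$, we have $(\alpha_0-\alpha_2^{\,s})/\alpha_1=\mu(m-s)+O(\alpha_1K^2)$. After division by $\alpha_1$, the new rewards differ from (1) by $O(\epsilon/K)$. The same bound holds for the values and auxiliary payoffs of every policy.

Hence every $(\alpha_1\epsilon/2)$-CE of the new game is an $\epsilon$-CE of the original one. The equilibria from Proposition 1(b) remain exact because their margin is at least $\epsilon$. All new rewards have polynomial bit length, so both reductions carry over. ∎
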